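# Asymptotically Optimal Gains for Time Synchronization on Undirected Networks under Small Noise and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading term, constant included, of the smallest worst-case clock disagreement that a deterministic algorithm can maintain on a connected undirected network. Let $D$ be the diameter, $\delta$ the measurement error, $T$ the time that information takes to cross a link, and $\omega$ the drift of a clock over that time. We consider large $D$, with $\delta/\omega$ fixed and $(\delta+\omega)\ln D\ll T$. On every such network, the optimal disagreement between neighbors is asymptotic to $\Phi\ln D$. For clock readings taken at aperiodic, nearly aligned events, $\Phi=2\delta/W(2\delta/\omega)$, where $W$ is the Lambert function. For the standard message-passing model, with a common start and delays in $[T-\delta,T+\delta]$, $\Phi$ solves $e^{-\hat\omega/\Phi}+e^{-(2\delta-\hat\omega)/\Phi}=1$, where $\hat\omega=\min\{\omega,\delta\}$. The lower bounds allow arbitrary clock adjustments. The upper bounds are attained by a leaderless controller that depends on the disturbance levels only through their ratio. We also obtain the asymptotic trade-off between noise gain and drift gain, and show that, in the sampled model, unknown constant clock rates have the effect of doubling $\omega$.

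## 1 Introduction

### 1.1 Motivation

Timestamped sensing, slotted communication, and coordinated actuation require nearby agents to agree on the time. Convergence under ideal conditions says little about how well they will agree in practice. That is decided by the gains from measurement noise and oscillator drift to clock disagreement, and by the growth of these gains with the network.

The HyNTP algorithm of Guarro and Sanfelice [1] comes with input-to-state stability (ISS) estimates for both disturbances, in a setting where the clock input is unconstrained. This raises the question of how small the two gains can be made by any algorithm, and how much of one must be given up to improve the other. We answer it asymptotically for undirected networks and small disturbances.

### 1.2 Background and Related Work

Consensus-based designs include the PI controller of [2], Average TimeSynch [3], and HyNTP [1]. The analysis in [1] covers strongly connected digraphs with simultaneous, aperiodic communication, and the controller there evolves in true time. These works give sufficient conditions for convergence and do not identify optimal gains. Limits of distributed control under relative sensing are studied in [4,5] for particular classes of local controllers.

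In distributed computing, the optimal precision of drift-free clocks was characterized in [6], and the worst-case disagreement across a network is linear in $D$ [7]. Fan and Lynch [8] introduced gradient clock synchronization, which asks for small disagreement between nearby nodes. They proved a lower bound of order $\log D/\log\log D$ for neighbors. Meier and Thiele [9] adapted their argument to uncertainty caused by drift.

The closest result to ours is due to Lenzen, Locher, and Wattenhofer [10]. They proved that the optimal order is $\log D$ and determined how the base of the logarithm depends on rate constraints imposed on the logical clocks. Their algorithm was extended to general clock estimates in [11]. It was adapted to clock distribution in [12], in the regime of disagreements small relative to the delay that is also considered here. Lenzen [13] recently showed that the logarithmic term can be made to scale with the variation of the errors, provided that a bound on this variation is known. To our knowledge, none of these works identifies the leading constant as a function of noise, drift, and latency.

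Our lower bound uses a classical device: a fictitious scenario whose small pieces are each consistent with a real execution [14]. Propagating a maximum, and matching frequencies before offsets, are also standard; see [3,10,13]. The extremal scenario, the filter that matches it, and the transfer of this filter to arbitrary graphs are the new ingredients.

### 1.3 Contributions

Under the small-disturbance condition (3) below, we prove the following.

- Theorem 4.2 shows that the optimal disagreement at distance $\ell$ has leading term $\ell\Phi\ln(D/\ell)$ on every connected undirected graph. It covers an asynchronous version of the sampling model of [1] and the standard message-passing model.
- Theorem 4.3 gives controllers that attain this term at all distances at once. They use no true time, no identifiers, and no knowledge of the graph beyond $D$. Without disturbances they synchronize exactly in finite time.
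- Corollary 4.4 characterizes all asymptotically attainable pairs of noise and drift gains.
- Theorem 6.1 gives the sharp constant in the sampled model when, as in [1], each oscillator has an unknown constant rate.

### 1.4 Organization and Notation

Sections 2 and 3 give the preliminaries and the problem. Section 4 presents the controller and the main results, which are proved in Section 5. Section 6 treats unknown rates and Section 7 gives examples. Proofs of the lemmas are in the appendix.

*Notation:* We write $\ln_+x=\ln\max\{x,1\}$, and $\operatorname{sat}$ is the projection onto $[0,1]$. For a sequence $w$ on $\mathbb Z$, $\|w\|=\sum_x|w(x)|$ and $\operatorname{TV}(w)=\sum_x|w(x+1)-w(x)|$. Statements about derivatives hold almost everywhere. Constants $C$ and those in $O(\cdot)$ may depend on the parameters $K$ and $T_1/T$ introduced below and, in lower bounds, on $\delta/\omega$. They never depend on the graph, on $\ell$, or on $\varepsilon$.

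## 2 Preliminaries

### 2.1 Preliminaries on Graph Theory

Throughout, $\mathcal G$ is a finite connected undirected graph of diameter $D\ge2$, and $\mathcal N(v)$ is the set of neighbors of $v$. A *two-sided walk* through $v$ is a sequence $\gamma=(\gamma_x)_{x\in\mathbb Z}$ with $\gamma_0=v$ and $\gamma_{x+1}\in\mathcal N(\gamma_x)$. Repetitions are allowed. We identify $\gamma$ with the pair of one-sided walks $\gamma^-=(\gamma_0,\gamma_{-1},\dots)$ and $\gamma^+=(\gamma_0,\gamma_1,\dots)$.

### 2.2 Preliminaries on Gradient Clock Synchronization

The following known result is used only to schedule transmissions in the message-passing model.

**Lemma 2.1** ([11, Theorem 6.10], with logarithm base $2$). *Suppose the hardware clocks $H_v$ start at zero and have rates in $[1-\bar\rho,1+\bar\rho]$, where $0<\bar\rho<1/5$. For each $\zeta>0$ there is a local rule for running auxiliary clocks $X_v$ from zero, at rate $\dot H_v$ or $(1+10\bar\rho)\dot H_v$, with the following property. If every node always knows the auxiliary clocks of its neighbors to within $\zeta$, then neighbors always satisfy $|X_u-X_v|=O(\zeta\ln 2D)$.*

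## 3 Problem Statement

Node $v$ has an absolutely continuous hardware clock $H_v$ with

$$|\dot H_v-1|\le\rho,\qquad \omega:=\rho T. \tag{1}$$

We consider two communication models, indexed by $\kappa\in\{0,1\}$.

**Model S (sampled readings, $\kappa=0$).** Fix $0<T_1<T$ and $0<\varepsilon<T_1/T$. The network chooses event times $t_v(j)$, $j\ge0$, with $0\le t_v(0)\le T$ and

$$T_1\le t_v(j+1)-t_v(j)\le T,\qquad |t_u(j)-t_v(j)|\le\varepsilon T\quad\forall u\in\mathcal N(v). \tag{2}$$

At its event $j$, a node reads the hardware clock of each neighbor with error at most $\delta$. It also receives the messages that its neighbors sent at their events $j-1$, and sends new ones. Initial clock values are arbitrary.

**Model M (message passing, $\kappa=1$).** All hardware clocks start at zero. Nodes send messages to their neighbors whenever they wish, and each message has an unknown delay in $[T-\delta,T+\delta]$. Here we set $T_1=T/2$, and $\varepsilon$ is only a design parameter.

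In both models the disturbances are assumed small relative to $T$:

$$2(\delta+\omega)\ln 2D\le\varepsilon T,\qquad \varepsilon\le\varepsilon_0, \tag{3}$$

where $\varepsilon_0>0$ is a sufficiently small constant.

An algorithm deterministically specifies the messages and the logical clock $L_v$ of each node. It may use the node's hardware time and everything the node has received, with the hardware times of receipt. It may also use identifiers, the graph, and all model parameters. It is *admissible* if $L_v(t)/t\to1$ in every execution with $H_v(t)\equiv t$ for all $v$ and with no reading or delay errors. Its disagreement at distance $\ell$ is

$$S_\ell:=\limsup_{t\to\infty}\ \sup_{\text{executions}}\ \max_{\operatorname{dist}(u,v)=\ell}|L_u(t)-L_v(t)|.$$

**Remark 3.1.** As in [1], clock adjustments are unconstrained. An admissible logical clock may jump, stop, or run backward. No node has access to $t$. Some misalignment in (2) is needed to make the problem meaningful, since simultaneous events would themselves be a noiseless common time signal.

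**Problem 3.1.** Determine $S_\ell^*$, the infimum of $S_\ell$ over all admissible algorithms. Determine also which gains from $\delta$ and $\omega$ to $S_1$ a single algorithm can attain.

## 4 Distributed Controller and Main Results

The controller updates its memory at communication events and steers the logical clock between them. We first put the two models in a common form.

**Lemma 4.1.** *Under (3), in either model and without knowing $\delta$ or $\rho$, the nodes can operate at events $t_v(j)$ with the following properties. Consecutive events are between $T_1$ and $(1+O(\varepsilon))T$ apart. The $j$-th events of neighbors differ by $O(\varepsilon T)$. A message sent at event $j$ arrives by the recipient's event $j+1$. At event $j\ge1$, node $v$ knows numbers $y_{vu}(j)$, $u\in\mathcal N(v)$, such that, with $h_v(j):=H_v(t_v(j))-t_v(j)$,*

$$|h_v(j)-h_v(j-1)|\le\omega',\qquad |y_{vu}(j)-h_u(j-\kappa)+h_v(j)|\le\delta', \tag{4}$$

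*where $\delta'=\delta+O(\varepsilon\omega)$ and $\omega'=\omega+O(\varepsilon\omega)$.*

Put $\Delta=\delta'+\omega'$ and $y_{vv}=0$. A coarse correction $z_v$ toward the most advanced clock is given by $z_v^0=0$ and

$$z_v^{k+1}(j)=\max_{u\in\mathcal N(v)\cup\{v\}}\{y_{vu}(j)+z_u^k(j-1)\},\qquad z_v(j)=\frac1D\sum_{i=0}^{D-1}z_v^D(j-i). \tag{5}$$

The fine correction has one tuning parameter $K\ge1$. Define

$$\Lambda(K)=\begin{cases}1+\ln K&\kappa=0,\\ (K+1)\ln(K+1)-K\ln K&\kappa=1,\end{cases}\qquad g_\delta=\frac2{\Lambda},\qquad g_\omega=\frac{K-\kappa}{\Lambda}. \tag{6}$$

Let $B=1/(2\Lambda)$. For $|\xi|\le1$ set

$$f(\xi)=B\min\Big\{\frac1{|\xi|},\frac{K+\kappa}{1+\kappa|\xi|}\Big\},\qquad \alpha(\xi)=B+\min\{\xi,0\}f(\xi),$$

and let both functions vanish elsewhere. The two terms in the minimum cross at $|\xi|=1/K$, and direct integration gives $\int f=1$. For integers $r\ge0$ and $x$, with $s=r+\frac12$, define

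$$\psi_r(x)=\int_{x-1/2}^{x+1/2}f\Big(\frac\eta s\Big)\frac{d\eta}s,\qquad \alpha_r(x)=\int_s^{s+1}\alpha\Big(\frac{x+1/2}\tau\Big)\frac{d\tau}\tau,\qquad \beta_r(x)=\alpha_r(-1-x). \tag{7}$$

The probability weights $\psi_r$ are supported on $|x|\le r$. The weights $\alpha_r$ and $\beta_r$ are supported on $-r-1\le x\le r$. Along a two-sided walk, consider the linear filter

$$F_j(\gamma)=\sum_{r=0}^{D-1}\sum_x\big[\alpha_r(x)\,y_{\gamma_x\gamma_{x+1}}(j-r)+\beta_r(x)\,y_{\gamma_{x+1}\gamma_x}(j-r)\big]+\sum_x\psi_D(x)\,z_{\gamma_x}(j-D).$$

The correction of node $v$ is

$$c_v(j)=\max_{\gamma^-}\ \min_{\gamma^+}F_j(\gamma^-,\gamma^+), \tag{8}$$

where both walks start at $v$. Extend $c_v$ to real arguments by linear interpolation, with arbitrary values at negative integers. The logical clock is

$$L_v(t)=H_v(t)+c_v(\pi_v(t)),\qquad \pi_v(t)=-3+\sum_{j\ge0}\operatorname{sat}\Big(\frac{H_v(t)-H_v(t_v(j))}{T_1/8}\Big). \tag{9}$$

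Thus, after event $j$, the correction moves from $c_v(j-3)$ to $c_v(j-2)$ over $T_1/8$ units of hardware time.

No walks have to be enumerated to evaluate (8). Set $M_w^D(j)=\psi_D(D)z_w(j-D)$ and, for $0\le x<D$,

$$M_w^x(j)=\psi_D(x)z_w(j-D)+\max_{u\in\mathcal N(w)}\Big\{M_u^{x+1}(j)+\sum_{r=x}^{D-1}\big[\alpha_r(x)y_{wu}(j-r)+\beta_r(x)y_{uw}(j-r)\big]\Big\}.$$

Define $\underline M_w^x$ in the same way with a minimum. By the symmetry of the weights,

$$c_v(j)=M_v^0(j)+\underline M_v^0(j)-\psi_D(0)z_v(j-D).$$

Node $w$ can compute $M_w^x(j)$ and $\underline M_w^x(j)$ at event $j-x+1$, so $c_v(j)$ is available at event $j+1$. Each message has $O(D)$ real entries. All recursions are feedforward, so the initial memory has no effect after $O(D)$ events.

We now define the optimal constant. For $\delta,\omega>0$, let $\hat\omega=\omega$ in Model S and $\hat\omega=\min\{\omega,\delta\}$ in Model M. Let $\Phi=\Phi(\delta,\omega)>0$ be the unique solution of

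$$\Phi\ln\frac\Phi\omega=2\delta\quad\text{(Model S)},\qquad e^{-\hat\omega/\Phi}+e^{-(2\delta-\hat\omega)/\Phi}=1\quad\text{(Model M)}. \tag{10}$$

In Model S this reads $\Phi=2\delta/W(2\delta/\omega)$, where $W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$. Define $K^*\ge1$ by the first identity below. The second then follows from (10):

$$\Phi\ln K^*=2(\delta-\kappa\hat\omega),\qquad \hat\omega=\begin{cases}\Phi/K^*&\kappa=0,\\ \Phi\ln(1+1/K^*)&\kappa=1.\end{cases} \tag{11}$$

If $\hat\omega\neq\omega$, then $K^*=1$ and $g_\omega(K^*)=0$. In all cases, substitution in (6) gives

$$\Phi=g_\delta(K^*)\,\delta+g_\omega(K^*)\,\omega. \tag{12}$$

**Theorem 4.2.** *Consider either model with $\delta,\rho>0$. There are $C,\varepsilon_0>0$, depending only on $\delta/\omega$ and $T_1/T$, such that, under (3), for every connected undirected graph of diameter $D\ge2$ and every $\ell\in\{1,\dots,D\}$,*

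$$\Big|S_\ell^*-\ell\,\Phi(\delta,\omega)\ln\frac D\ell\Big|\le C\ell(\delta+\omega)(1+\varepsilon\ln D).$$

*The controller with $K=K^*$ attains the upper bound for all $\ell$ simultaneously. In particular, with these two ratios fixed, $S_1^*=(1+o(1))\Phi\ln D$ as $D\to\infty$ and $\varepsilon\to0$ subject to (3).*

The upper bound is a special case of the following ISS estimate.

**Theorem 4.3.** *Consider either model and fix $K\ge1$. There are $C,\varepsilon_0>0$, depending only on $K$ and $T_1/T$, such that, for all $\delta,\rho\ge0$ satisfying (3), all $t\ge CDT$, and all nodes $u,v$ at distance $\ell\ge1$, the controller (5)–(9) satisfies*

$$|L_u(t)-L_v(t)|\le\ell\Big[(g_\delta\delta+g_\omega\omega)\ln\frac D\ell+C(\delta+\omega)(1+\varepsilon\ln D)\Big] \tag{13}$$

*and $|\dot L_v(t)-1|\le C(\delta+\omega)\ln(2D)/T$. In Model S this holds for arbitrary initial clocks and memory.*

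The rates of these logical clocks lie in $1\pm O(\varepsilon)$. The freedom to jump or stop therefore brings no improvement to leading order.

To describe all attainable gains, fix any sequence of graphs with diameters $D_n\to\infty$. Call $(g_1,g_2)\in[0,\infty)^2$ *attainable* if, for each $\eta>0$, there is $\varepsilon\in(0,\eta)$ such that, for all large $n$, some admissible algorithm on the $n$-th graph satisfies

$$S_1\le\big((g_1+\eta)\delta+(g_2+\eta)\omega\big)\ln D_n$$

for all sufficiently small $\delta,\rho>0$.

**Corollary 4.4.** *In either model, $(g_1,g_2)$ is attainable if and only if $g_1\ge g_\delta(K)$ and $g_2\ge g_\omega(K)$ for some $K\ge1$. In Model S, the Pareto frontier is*

$$g_2=\frac{g_1}2\exp\Big(\frac2{g_1}-1\Big),\qquad 0<g_1\le2.$$

## 5 Key Properties and Proofs of the Main Results

### 5.1 Reduced Model on a Line

In Sections 5.1–5.3, $j$ is at least a sufficiently large multiple of $D$. Let $h^*(j)=\max_vh_v(j)$.

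**Lemma 5.1.** *Under (4), $|h_v(j)+z_v(j)-h^*(j)|\le4D\Delta$ and $|z_v(j+1)-z_v(j)|\le6\Delta$.*

Drift enters the filter through the weights

$$\nu_r(x)=\psi_{r+1}(x)-\kappa\,[\alpha_r(x-1)+\beta_r(x)].$$

**Lemma 5.2.** *With $s=r+\frac12$, the following hold.*

1. *$\psi_{r+1}(x)-\psi_r(x)=(\alpha_r-\beta_r)(x-1)-(\alpha_r-\beta_r)(x)$.*
2. *$\operatorname{TV}(\alpha_r)+\operatorname{TV}(\beta_r)\le g_\delta/s$, $\ \operatorname{TV}(\nu_r)\le g_\omega/s+C/s^2$, and $\operatorname{TV}(\psi_r)\le C/s$.*
3. *Each $w\in\{\alpha,\beta,\nu\}$ satisfies $\|w_r\|\le C$ and $\|w_{r+1}-w_r\|\le C/s$.*

Define the corrected offset along a walk by $E_j(\gamma)=h_{\gamma_0}(j)+F_j(\gamma)$.

**Proposition 5.3.** *If $\gamma'_x=\gamma_{x+\ell}$ with $1\le\ell\le D$, then*

$$|E_j(\gamma')-E_j(\gamma)|\le\ell\Big[(g_\delta\delta'+g_\omega\omega')\ln\frac D\ell+C\Delta\Big]=:Q_\ell.$$

*Moreover, $|E_{j+1}(\gamma)-E_j(\gamma)|\le C\Delta\ln2D$.*

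*Proof.* Index the nodes by their positions on $\gamma$. Let $d_x(i)=h_x(i)-h_x(i-1)$, and let $m_x^+(i)$ and $m_x^-(i)$ be the errors in (4) of $y_{x,x+1}(i)$ and $y_{x+1,x}(i)$. Since $h(i-\kappa)=h(i)-\kappa d(i)$, Lemma 5.2(1) gives

$$\langle\psi_r,h(i)\rangle+\sum_x\big[\alpha_r(x)y_{x,x+1}(i)+\beta_r(x)y_{x+1,x}(i)\big]=\langle\psi_{r+1},h(i-1)\rangle+N_r(i),$$

where

$$N_r(i)=\langle\nu_r,d(i)\rangle+\langle\alpha_r,m^+(i)\rangle+\langle\beta_r,m^-(i)\rangle.$$

Take $i=j-r$ and sum over $r$. As $\psi_0$ is the unit mass at $0$,

$$E_j(\gamma)=\sum_{r=0}^{D-1}N_r(j-r)+\langle\psi_D,(h+z)(j-D)\rangle. \tag{14}$$

Replacing $\gamma$ by $\gamma'$ shifts the weights by $\ell$ and leaves the disturbances unchanged. Such a shift changes a weight $w$ by at most $\min\{2\|w\|,\ell\operatorname{TV}(w)\}$ in norm. The terms with $r<\ell$ therefore change by $O(\ell\Delta)$ in total. For $r\ge\ell$, use Lemma 5.2(2) and

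$$\sum_{r=\ell}^{D-1}\frac1{r+1/2}\le\ln\frac D\ell.$$

The last term of (14), after subtracting $h^*(j-D)$, changes by at most $\ell\operatorname{TV}(\psi_D)\cdot4D\Delta=O(\ell\Delta)$. This proves the first bound.

When $j$ increases by one, each family of weights $w$ contributes a change of at most

$$\Delta\Big(\|w_0\|+\|w_{D-1}\|+\sum_{r=0}^{D-2}\|w_{r+1}-w_r\|\Big)=O(\Delta\ln 2D).$$

By Lemma 5.1, the last term of (14) changes by at most $7\Delta$. ∎

### 5.2 From the Line to an Arbitrary Graph

Let $e_v(j)=h_v(j)+c_v(j)=\max_{\gamma^-}\min_{\gamma^+}E_j(\gamma^-,\gamma^+)$. The bounds on the line pass to the graph without loss.

**Proposition 5.4.** *If $\operatorname{dist}(u,v)=\ell\ge1$, then $|e_u(j)-e_v(j)|\le Q_\ell$. Moreover, $|e_v(j+1)-e_v(j)|\le C\Delta\ln2D$.*

*Proof.* Choose a maximizing left walk $\gamma^-$ at $u$. At $v$, take the left walk that follows a shortest path to $u$ and then follows $\gamma^-$. Let $\gamma^+$ be a minimizing right walk at $v$ for that choice.

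Together, $\gamma^-$, the path, and $\gamma^+$ form a two-sided walk $\gamma$ with $\gamma_0=u$ and $\gamma_\ell=v$. Let $\gamma'$ be its shift by $\ell$. The choice of $\gamma^-$, Proposition 5.3, and the choice of $\gamma^+$ give, in this order,

$$e_u(j)\le E_j(\gamma)\le E_j(\gamma')+Q_\ell\le e_v(j)+Q_\ell.$$

Exchanging $u$ and $v$ proves the first claim. The second holds because maxima and minima are nonexpansive in the supremum norm. ∎

### 5.3 Proof of Theorem 4.3

Each summand in (9) is within $O(\varepsilon)$ of $\operatorname{sat}(8(t-t_v(j))/T_1)$. Corresponding summands at neighboring nodes thus differ by $O(\varepsilon)$, and at any time only boundedly many of them differ at all. Summing along a path gives $|\pi_u(t)-\pi_v(t)|=O(\varepsilon\ell)$ at distance $\ell$.

Interpolate $e_v$ linearly. Since $\pi_v(t)\in[j-3,j-2]$ on $[t_v(j),t_v(j+1))$, we have $L_v(t)-t=e_v(\pi_v(t))+O(\Delta)$. Proposition 5.4 now yields

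$$|L_u(t)-L_v(t)|\le Q_\ell+O(\varepsilon\ell\Delta\ln2D)+O(\Delta).$$

Substituting the values of $\delta'$ and $\omega'$ gives (13). The rate bound follows from (9) and $|c_v(j+1)-c_v(j)|=O(\Delta\ln2D)$. With $\delta=\rho=0$, that bound also shows that the controller is admissible. ∎

### 5.4 Proof of Theorem 4.2

The upper bound follows from Theorem 4.3 and (12). For the lower bound, we show the nodes a logarithmic ramp in their measured offsets. The ramp need not be possible in the whole network. It suffices that the part of it that any one pair has had time to learn about is possible. The next lemma supplies the true offsets that explain this part.

Let $K=K^*$, and write $\bar p=p+\ell+1$ for integers $p\ge1$. Given Lipschitz functions $Y_p:\mathbb R\to[0,\Phi\ln D]$, set

$$\hat r_p=\max\{r,K\bar p\},\qquad \Gamma_p(r)=\delta+Y_p(\hat r_p)-\kappa\Phi\ln\Big(1+\frac{\bar p}{\hat r_p}\Big). \tag{15}$$

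In Model S, $K\le1+K\ln K$ gives $\Phi\le\omega+2\delta$. In Model M, convexity in (10) gives $\Phi\le\delta/\ln2$. Hence (3) and (11) imply

$$0\le Y_p(\hat r_p)\le\Gamma_p(r)\le\delta+\Phi\ln D\le\varepsilon T. \tag{16}$$

**Lemma 5.5.** *Suppose that $-\Phi/r\le Y_p'(r)\le0$ for all $p$ and all $r\ge\bar p$. Then $V_p:=\sum_{q=1}^p|\Gamma_q'|$ satisfies $V_p\le\hat\omega$, and*

$$|\Gamma_p(r)-Y_p(r)|+\kappa\operatorname*{ess\,sup}_{r'\ge r-2}V_p(r')\le\delta\qquad\forall r\ge\bar p.$$

Fix an admissible algorithm with $S_\ell<\infty$ and a shortest path $v_0,\dots,v_D$. The *layer* of a node $v$ is $x(v)=\operatorname{dist}(v_0,v)$, and *link $k$* consists of all edges between layers $k-1$ and $k$. Set

$$U=(1-2\varepsilon)T,\qquad \lambda=1-C_1\varepsilon,\qquad n=\lfloor D/\ell\rfloor.$$

Here $C_1$ is sufficiently large in terms of $\delta/\omega$, and $\varepsilon_0$ is then taken sufficiently small.

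**Step 1: Scripts.** A *script* is a family of functions $y_k$, with $|y_k|\le\varepsilon T$, that prescribes all observations in terms of hardware time $\theta\ge0$.

- In Model S, events occur at hardware times $jU$. At hardware time $\theta$, a node in layer $k-1$ reads $\theta+y_k(\theta)$ from a neighbor in layer $k$. The reading in the opposite direction is $\theta-y_k(\theta)$, and readings within a layer are $\theta$.
- In Model M, a message sent at hardware time $\theta$ from layer $k-1$ to layer $k$ arrives at hardware time $\theta+T+y_k(\theta)$. In the opposite direction it arrives at $\theta+T-y_k(\theta)$, and within a layer at $\theta+T$.

Every message advances hardware time by at least $U$. By induction in steps of $U$, a script determines the output $L_v^y(\theta)$ of every node at hardware time $\theta$, whether or not an execution realizes the script. The zero script is realized without disturbances, so $L_v^0(\theta)/\theta\to1$.

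**Step 2: The ramp.** Fix a sign $\sigma\in\{+,-\}$ and a large $\theta_0$. For $0\le b<n$, *block $b$* consists of the links $k$ with $b\ell<k\le(b+1)\ell$. Given times $\theta_b$, to be chosen below, set

$$r_b(\theta)=\frac{\theta_b-\theta}U+3\ell+2,\qquad R_b=\frac\ell2\min\{b,n-1-b\}.$$

For $k$ in block $b$, let

$$y_k(\theta)=\sigma\lambda(1-2\varepsilon)\,\Phi\ln_+\frac{R_b}{\max\{r_b(\theta),1\}},$$

and let $y_k=0$ for $k>n\ell$.

For each $b$ we define hardware clocks centered at layer $i=b\ell$. Number the links on each side of layer $i$ outward by $p=1,2,\dots$. For link $k$ with number $p$, define $Y_p$ by $y_k(\theta)=\sigma\lambda Y_p(r_b(\theta))$. Applying (15) on each side, put

$$o_k(\theta)=\sigma\lambda\Gamma_p(r_b(\theta)),\qquad h_i=0,\qquad h_k-h_{k-1}=o_k.$$

In execution $b$, the nodes of layer $x$ reach hardware time $\theta$ at true time $\theta-h_x(\theta)$.

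The function $h_{i+\ell}$ involves block $b$ only, so it is determined by $\theta_b$. By Lemma 5.5, its derivative has magnitude less than one. We can therefore define $\theta_{b+1}$ recursively by

$$\theta_{b+1}-h_{i+\ell}(\theta_{b+1})=\theta_b. \tag{17}$$

At true time $\theta_b$ in execution $b$, nodes $v_i$ and $v_{i+\ell}$ then have hardware times $\theta_b$ and $\theta_{b+1}$. By (16), $|\theta_{b+1}-\theta_b|\le\ell\varepsilon T$, so

$$2\ell+2\le r_b(\theta_{b+1})\le6\ell. \tag{18}$$

At this argument, $\hat r_p\le6K\ell$ for $p\le\ell$. From (16), (17), and Stirling's formula,

$$A_\sigma:=\sigma(\theta_n-\theta_0)\ge\lambda(1-2\varepsilon)\ell\Phi\sum_{b=0}^{n-1}\ln_+\frac{R_b}{6K\ell}\ge\lambda(1-2\varepsilon)\,n\ell\Phi\,(\ln n-C). \tag{19}$$

By translation invariance, $A_\sigma$ does not depend on $\theta_0$.

**Step 3: Each pair sees a legitimate execution.** Fix $b$. If the link with number $p$ lies in block $b'$, then $|b'-b|\ell\le\bar p$, so $|r_{b'}-r_b|\le2\varepsilon\bar p$. Thus $r_{b'}\ge(1-2\varepsilon)r_b$ whenever $r_b\ge\bar p$, which verifies the hypothesis of Lemma 5.5 on both sides.

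It follows that $|h_x'|\le\lambda\hat\omega/U\le\rho/(1+\rho)$. The hardware rates $1/(1-h_x')$ therefore satisfy (1). In Model S, the event gaps lie in $[(1-\varepsilon)U,(1+\varepsilon)U]\subset[T_1,T]$, and (16) gives the alignment required in (2).

Consider the region

$$\Omega_b=\{(v,\theta):r_b(\theta)\ge|x(v)-i|+\ell+2\}.$$

Let readings taken and messages sent in $\Omega_b$ follow the script. Elsewhere, use exact readings and delay $T$. If $(v,\theta)\in\Omega_b$ and $v$ is incident to link $k$ with number $p$, then $r_b(\theta)\ge\bar p$. We check the errors using Lemma 5.5.

- In Model S, the true value of the neighbor's clock is $\theta\pm o_k(\theta)+O(\varepsilon\omega)$. The reading error is at most $\lambda\delta+O(\varepsilon\omega)\le\delta$. Readings within a layer are exact.
- In Model M, a message over link $k$ that reaches layer $x$ at hardware time $\theta'$ has true delay
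$$T\pm\big(y_k(\theta)-o_k(\theta)\big)-\big(h_x(\theta')-h_x(\theta)\big).$$
Since $0\le\theta'-\theta\le(1+\varepsilon)T\le2U$, this differs from $T$ by at most $\lambda(1+\varepsilon)(T/U)\delta\le\delta$. Within a layer only the last term is present, and the same bound holds because $\hat\omega\le\delta$.

To start all clocks at zero, multiply every $h_x$ by $\min\{1,2\theta/\theta_0\}$. For large $\theta_0$, the script vanishes on $[0,\theta_0/2+2T]$. On that interval the offsets between adjacent layers are at most $\lambda\delta$, and the derivatives of the modified $h_x$ tend uniformly to zero as $\theta_0\to\infty$. All constraints therefore remain satisfied.

Messages sent outside $\Omega_b$ also advance hardware time by at least $U$. In Model M they advance it by at least $(1-\varepsilon)T/(1+\varepsilon)\ge U$. Hence, in both the script and the execution, every message received in $\Omega_b$ was sent in $\Omega_b$. By induction, the two histories agree on $\Omega_b$.

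By (18), this region contains both $(v_i,\theta_b)$ and $(v_{i+\ell},\theta_{b+1})$. For any $S>S_\ell$ and all large $\theta_0$, (17) therefore gives

$$\big|L^y_{v_{(b+1)\ell}}(\theta_{b+1})-L^y_{v_{b\ell}}(\theta_b)\big|\le S\qquad(0\le b<n). \tag{20}$$

**Step 4: The endpoints see nothing.** A value $y_k(\theta)$ in block $b$ can affect $L_{v_0}^y(\theta_0)$ only if $\theta\le\theta_0-b\ell U$. In that case $r_b(\theta)\ge b\ell/2\ge R_b$, so the value is zero. It can affect $L^y_{v_{n\ell}}(\theta_n)$ only if $\theta\le\theta_n-(n-1-b)\ell U$. In that case $r_b(\theta)\ge(n-1-b)\ell/2\ge R_b$, and the value is again zero.

Both endpoint outputs are thus those of the zero script. Summing (20) gives

$$|L^0_{v_{n\ell}}(\theta_0+\sigma A_\sigma)-L^0_{v_0}(\theta_0)|\le nS.$$

Use both signs and put $A=A_++A_-\ge0$. Then $L^0_{v_{n\ell}}(\theta+A)-L^0_{v_{n\ell}}(\theta)\le2nS$ for all large $\theta$. Summing along an arithmetic progression and using admissibility yields $A\le2nS$. With (19) and $n\ge D/(2\ell)$, we conclude that

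$$S_\ell\ge\lambda(1-2\varepsilon)\,\ell\Phi\Big(\ln\frac D\ell-C\Big),$$

which is the required lower bound. ∎

### 5.5 Proof of Corollary 4.4

Sufficiency follows from Theorem 4.3. For necessity, fix $\delta/\omega$ and let the disturbances tend to zero. The lower bound can then be applied with arbitrarily small $\varepsilon$, since its executions remain legitimate for larger $\varepsilon$. Letting $n\to\infty$ and $\eta\to0$ shows that an attainable pair satisfies

$$g_1\delta+g_2\omega\ge\Phi=g_\delta(K^*)\delta+g_\omega(K^*)\omega$$

for every ratio $\delta/\omega$. By (11), every $K>1$ occurs as $K^*$.

If $0<g_1<g_\delta(1)$, choose $K$ with $g_\delta(K)=g_1$. Then $g_2\ge g_\omega(K)$. The case $g_1=0$ is impossible because $g_\omega$ is unbounded. If $g_1\ge g_\delta(1)$, it remains to show $g_2\ge g_\omega(1)$. In Model M, $g_\omega(1)=0$. In Model S, $g_\omega(1)=1$, and the claim follows from $\Phi\ge\omega$ on letting $\delta/\omega\to0$. Eliminating $K$ from (6) gives the stated frontier. ∎

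## 6 Robustness to Unknown Clock Rates

In [1], each oscillator has an unknown constant rate, which should cause no residual disagreement. Accordingly, modify Model S by replacing (1) with

$$|\dot H_v/a_v-1|\le\rho,\qquad a_v\in[1/2,2]\ \text{unknown}.$$

Readings of $H_u$ now have error at most $a_u\delta$. To express disagreements in units of time, divide them by $a^*=\max_va_v$.

**Theorem 6.1.** *In this model, assume (3) with $2\omega$ in place of $\omega$. Then Theorem 4.2 holds with $\Phi(\delta,2\omega)$ in place of $\Phi(\delta,\omega)$, with the controller preceded by a rate estimator. For each $K\ge1$, the resulting algorithm uses none of $\delta$, $\rho$, and $a_v$. It satisfies (13), with $2\omega$ in place of $\omega$, for $t\ge CD^2T$ from arbitrary initial clocks and memory. If $\delta=\rho=0$, all logical clocks then coincide and have rate $a^*$.*

*Proof.* Let $N=D^2$ and $\eta=(\delta+\omega)/(NT)$. Let $\varphi_v(j)$ be the logarithm of the mean rate of $H_v$ on $[t_v(j-N),t_v(j)]$, and let $\varphi^*=\max_v\varphi_v$. From its readings $\hat H_{vu}$, node $v$ computes

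$$q_{vu}(j)=\ln\big(\hat H_{vu}(j)-\hat H_{vu}(j-N)\big)-\ln\big(H_v(t_v(j))-H_v(t_v(j-N))\big).$$

Arguments below $T_1/8$ are replaced by $T_1/8$. This safeguard is inactive once the initial memory has been overwritten.

Moving the endpoints of an averaging window by $O(T)$ changes the logarithm of a mean rate by $O(\rho/N)$. Hence

$$q_{vu}(j)=\varphi_u(j)-\varphi_v(j)+O(\eta),\qquad \varphi_v(j)-\varphi_v(j-1)=O(\eta).$$

These relations have the form (4). Running (5) on $q$ and applying Lemma 5.1 gives locally known numbers $\mu_v(j)$ with

$$\varphi_v(j)+\mu_v(j)=\varphi^*(j)+O(D\eta).$$

Define a virtual clock by $\dot Z_v=e^{\mu_v(j)}\dot H_v$ between events $j$ and $j+1$. It is a piecewise linear function of $H_v$, so it requires no access to $t$.

For the analysis, fix a node $w$ and introduce a time $t'$ with $dt'/dt=e^{\varphi^*(j)}/a^*\in[1-\rho,1+\rho]$ between events $j$ and $j+1$ of $w$. At any instant, the event indices of two nodes differ by at most $D$. Also, $|\dot H_ve^{-\varphi_v(j)}-1|\le2\rho/(1-\rho)$. After $O(D^2)$ events, therefore,

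$$\Big|\frac{d(Z_v/a^*)}{dt'}-1\Big|\le\frac{2\rho}{1-\rho}+O(D\eta).$$

At its event $j$, node $u$ knows the map from $H_u$ to $Z_u$ between its events $j-1$ and $j+1$. At event $j+1$, a neighbor can thus convert its $j$-th reading of $H_u$ into a reading of $Z_u$, with error at most $a^*\delta(1+O(\varepsilon))$. In time $t'$, the clocks $Z_v/a^*$ satisfy (4) with

$$\delta'=\delta+O(\varepsilon(\delta+\omega)),\qquad \omega'=2\omega+O\big((\varepsilon+1/D)(\delta+\omega)\big).$$

Apply the controller to the clocks $Z_v$. Equation (9) leaves room for the extra event of delay, and (5) and (8) commute with division by $a^*$. After this division, the ramps in (9) have a common duration in $[T_1/16,T_1/4]$, which changes only constants in Section 5.3. This proves the upper bound and the claim for $\delta=\rho=0$.

For the lower bound, use Section 5.4 with $2\omega$ in place of $\omega$. Since $\kappa=0$, every $\Gamma_p$ is nonincreasing. Apart from the initial cutoff, whose effect on derivatives vanishes as $\theta_0\to\infty$, each $h_x'$ thus has a single sign and magnitude at most $2\lambda\omega/U$. For large $C_1$, the ratio of the largest to the smallest rate of each hardware clock is at most $(1+\rho)/(1-\rho)$. Its rates therefore lie in $a_v[1-\rho,1+\rho]$ for some $a_v=1+O(\varepsilon)$. The factor $\lambda$ absorbs the change in the permitted reading error, and division by $a^*$ costs a factor $1+O(\varepsilon)$. ∎

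## 7 Comparisons and Examples

The following rounded values come from (10) and (11).

| $\delta/\omega$ | Model S: $\Phi/\delta$ | Model S: $K^*$ | Model M: $\Phi/\delta$ | Model M: $K^*$ |
|---|---|---|---|---|
| 1 | 2.35 | 2.35 | 1.44 | 1 |
| 10 | 0.91 | 9.07 | 0.86 | 8.11 |
| 100 | 0.51 | 50.9 | 0.51 | 50.1 |

**Example 7.1 (Poor oscillators).** In Model M with $\omega\ge\delta$, the leading term of $S_1^*$ is $\delta\log_2D$. It does not involve $\omega$, because message delays then measure elapsed time at least as accurately as the oscillators do. Better oscillators change the leading term only once $\omega<\delta$.

**Example 7.2 (Accurate readings).** In Model S, $\Phi/\omega\to1$ as $\delta/\omega\to0$. However accurate the readings are, drift and latency keep the leading term above $\omega\ln D$, or above $2\omega\ln D$ with unknown rates.

**Example 7.3 (Accurate oscillators).** In both models, $\Phi\sim2\delta/\ln(\delta/\omega)$ as $\delta/\omega\to\infty$. In [10,13], the base of the logarithm is set by the permitted range of logical clock rates. Here those rates are unrestricted, and the ratio of noise to drift per hop takes over that role.

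## 8 Conclusion

For connected undirected networks with small disturbances, we determined the leading term of the optimal clock disagreement and the asymptotic region of noise and drift gains. The topology enters the leading term only through the diameter. A linear filter is asymptotically optimal on a line, and a maximum and a minimum over walks carry its guarantee to every graph.

The additive constants have not been optimized and depend on $\delta/\omega$, so the formulas are not numerical guarantees for small networks. The transfer argument needs two-way links, and the messages have $O(D)$ entries. Sharp constants for directed graphs and for messages of bounded size are not addressed here.

## Appendix

### A.1 Proof of Lemma 4.1

In Model S, let $y_{vu}(j)$ be the reading of $H_u$ minus $H_v(t_v(j))$. The offset $H_u(t)-t$ changes by at most $\varepsilon\omega$ between $t_v(j)$ and $t_u(j)$, and by at most $\omega$ between consecutive events. This gives (4).

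In Model M, put $\bar\rho=\varepsilon/(2\ln2D)$. By (3), it bounds both $\rho$ and $\delta/T$. Each node sends its auxiliary clock $X_v$ every $T$ units of hardware time. A recipient adds $T$ and advances this estimate with its own hardware clock. Before the first message it uses its hardware clock as the estimate. The estimation error is $O(\bar\rho T)$, so Lemma 2.1 gives $|X_u-X_v|=O(\varepsilon T)$ for neighbors.

Let event $j$ occur when $X_v=j(1+C_0\varepsilon)T$. For a large absolute constant $C_0$, neighbors satisfy

$$T+\delta<t_v(j)-t_u(j-1)\le T+O(\varepsilon T),$$

and the stated timing properties hold. At event $j-1$, node $u$ sends its hardware time. If this message reaches $v$ at time $t$, set $y_{vu}(j)=H_u(t_u(j-1))+T-H_v(t)$. This differs from $h_u(j-1)-(H_v(t)-t)$ by at most $\delta$. Since $t_v(j)-t=O(\varepsilon T)$, (4) follows. ∎

### A.2 Proof of Lemma 5.1

For $u\in\mathcal N(v)\cup\{v\}$, (4) gives $|y_{vu}(j)-h_u(j-1)+h_v(j)|\le\Delta$. By induction on $k$,

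$$\Big|h_v(j)+z_v^k(j)-\max_{\operatorname{dist}(u,v)\le k}h_u(j-k)\Big|\le k\Delta.$$

Thus $z_v^D(j)$ is within $2D\Delta$ of $h^*(j)-h_v(j)$. The latter changes by at most $2\Delta$ per event, so averaging gives the first claim. The second follows from $z_v(j+1)-z_v(j)=\big(z_v^D(j+1)-z_v^D(j+1-D)\big)/D$. ∎

### A.3 Proof of Lemma 5.2

*Item 1.* Let $P_\tau(\eta)=\int_{\eta/\tau}^\infty f$. With $\xi=\eta/\tau$, we have $\partial_\tau P_\tau(\eta)=\xi f(\xi)/\tau$ and $\alpha(\xi)-\alpha(-\xi)=\xi f(\xi)$. Hence

$$(\alpha_r-\beta_r)(x)=P_{s+1}(x+\tfrac12)-P_s(x+\tfrac12),\qquad \psi_r(x)=P_s(x-\tfrac12)-P_s(x+\tfrac12), \tag{21}$$

which proves the identity.

*Item 2.* The function $\alpha$ is nonnegative, nondecreasing up to $0$, equal to $B$ on $[0,1]$, and zero afterward. Therefore $\operatorname{TV}(\alpha_r)=\operatorname{TV}(\beta_r)\le2B/s=g_\delta/(2s)$. The function $f$ is unimodal with maximum $B(K+\kappa)$, so $\operatorname{TV}(\psi_r)\le2B(K+\kappa)/s$. For $\kappa=0$ this also gives the bound on $\nu_r=\psi_{r+1}$.

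Let $\kappa=1$. The sequence $\nu_r$ is even and supported on $|x|\le r+1$. By enlarging $C$, we may assume $s\ge2K$. For $0\le x\le r$, we have $\alpha_r(x)=B\ln(1+1/s)$. For $1\le x\le r$, (21) then gives

$$\nu_r(x)=P_{s+1}(x-\tfrac12)-P_s(x+\tfrac12)-2B\ln(1+1/s).$$

Differentiate $P_{s+\tau}(x+\frac12-\tau)$ in $\tau$, and use $(1+\xi)f(\xi)=B(1+\min\{K,1/\xi\})$ on $(0,1]$. This yields

$$\nu_r(x)=B\int_0^1\Big(\min\Big\{K,\frac{s+\tau}{x+\frac12-\tau}\Big\}-1\Big)\frac{d\tau}{s+\tau}.$$

These values are nonnegative and nonincreasing in $x$, and $\nu_r(1)=B(K-1)\ln(1+1/s)$.

By item 1, $\nu_r(x)=\psi_r(x)-\alpha_r(x)-\beta_r(x-1)$ for all $x$. Since $f$ is Lipschitz near $0$,

$$\nu_r(0)=\psi_r(0)-2B\ln(1+1/s)=B(K-1)/s+O(s^{-2}).$$

Since $\alpha$ is Lipschitz on $[-1,0]$ and vanishes at $-1$, also $\nu_r(r+1)=-\beta_r(r)=O(s^{-2})$. Consequently, $\operatorname{TV}(\nu_r)\le2B(K-1)/s+O(s^{-2})=g_\omega/s+O(s^{-2})$.

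*Item 3.* Both $\psi_r$ and $\alpha_r$ are averages of sequences $x\mapsto\phi((x+\eta)/\tau)/\tau$, where $\phi\in\{f,\alpha\}$, $|\eta|\le\frac12$, and $\tau\in[s,s+1]$. Each such sequence has norm $O(1)$. Increasing $r$ by one replaces $\tau$ by $\tau+1$. A point of $[-1,1]$ lies between $(x+\eta)/\tau$ and $(x+\eta)/(\tau+1)$ for at most two integers $x$. As $\phi$ has bounded variation and is supported in $[-1,1]$, the sequence changes by $O(1/s)$ in norm. The claims for $\beta_r$ and $\nu_r$ follow from their definitions. ∎

### A.4 Proof of Lemma 5.5

We have $\Gamma_q'(r)=0$ for $r<K\bar q$. Hence $V_p(r)=0$ for $r\le0$, and for $r>0$ only indices $q\le\min\{p,r/K\}$ contribute.

If $\kappa=0$, each index contributes at most $\Phi/r$, so $V_p\le\Phi/K=\hat\omega$.

If $\kappa=1$ and $r>K\bar q$, then

$$\Gamma_q'(r)=Y_q'(r)+\frac\Phi r-\frac\Phi{r+\bar q}\in\Big[-\frac\Phi{r+\bar q},\ \frac{\Phi\,\bar q}{r(r+\bar q)}\Big].$$

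Since $q+2\le\bar q\le r$, it follows that $|\Gamma_q'(r)|\le\Phi/(r+2+q)$. Summing gives

$$V_p(r)\le\Phi\ln\Big(1+\min\Big\{\frac p{r+2},\frac1K\Big\}\Big)\le\hat\omega.$$

Now fix $r\ge\bar p$ and put $J=\kappa\Phi\ln(1+\bar p/\hat r_p)$. Since $\bar p/\hat r_p=\min\{\bar p/r,1/K\}$, the last estimate and (11) show, for either value of $\kappa$, that

$$\kappa\operatorname*{ess\,sup}_{r'\ge r-2}V_p(r')\le J\le\kappa\hat\omega.$$

Moreover, $r\le\hat r_p\le Kr$, so

$$0\le Y_p(r)-Y_p(\hat r_p)\le\Phi\ln K=2\delta-2\kappa\hat\omega.$$

Therefore

$$\Gamma_p(r)-Y_p(r)\in[-\delta+2\kappa\hat\omega-J,\ \delta-J]\subset[-(\delta-J),\ \delta-J],$$

which completes the proof. ∎
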